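# ON THE TIME NEEDED TO APPROXIMATE A LINEAR PROGRAM WITH A SEPARABLE CONCAVE BUDGET CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper concerns linear programs in $n$ nonnegative variables with one added budget constraint $\sum_j f(x_j)\le B$. The origin is feasible, and the concave cost $f$ behaves like $t^p$ with $0\le p<1$. Suppose that a solution may exceed the budget by a factor $n^\alpha$ and fall short of the optimum by a factor $n^\beta$, where $0<\alpha+p\beta<1-p$. Put $\gamma^*=1-(\alpha+p\beta)/(1-p)$. A partial enumeration finds such a solution by solving $2^{O(n^{\gamma^*}\log n)}$ linear programs. The main result is that, under the exponential time hypothesis, no algorithm runs in time $2^{n^\gamma}$ with $\gamma<\gamma^*$. Under the same hypothesis, the construction gives the exact exponent for approximating sparsest solutions of linear equations and a lower bound for the closest vector problem.

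## 1. INTRODUCTION

The problem studied here is

$$\text{(C)}\qquad \max\ cx\quad\text{subject to}\quad Ax\le b,\quad x\ge0,\quad g(x)=\sum_{j=1}^n f(x_j)\le B .$$

The data are rational, $b\ge0$, $B>0$, and the linear constraints define a bounded set. The entries of $A$ may have either sign. The fixed function $f$ is concave and nondecreasing on $[0,\infty)$, with $f(0)=0<f(1)$. We assume that it has *exponent* $p$, for a rational $0\le p<1$. This means that

$$f(\lambda t)\le\lambda^pf(t)\quad(0<\lambda\le1),\qquad f(t)\le t^{p+o(1)}\quad(t\to\infty).$$

Examples with $p>0$ are $t^p$ and the smooth cost $(1+t)^p-1$. A fixed charge and the smooth cost $t/(1+t)$ have exponent $0$.

For fixed rational $\alpha,\beta\ge0$, an *$(\alpha,\beta)$-solution* is a point that satisfies the linear constraints, costs at most $n^\alpha B$, and has value at least $n^{-\beta}$ times the optimum of C. We write

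$$\gamma^*=1-\frac{\alpha+p\beta}{1-p}.$$

Hillestad (13) showed that a linear program with one reverse convex constraint can be solved by searching the edges of its polytope. With $O(n)$ constraints this takes $2^{O(n)}$ line searches. He identified the number of edges as the main obstacle, and warned that the cheaper method of repeated linearization can stop far from the optimum. We ask how much accuracy can be bought with a given amount of work between these extremes.

Ge, Jiang and Ye (11) proved that minimizing $\sum x_j^p$ over a polyhedron is strongly NP-hard, and Chen et al. (8) obtained additive hardness for concave penalties. Amaldi and Kann (2) ruled out factors $2^{\log^{1-\varepsilon}n}$ for sparsest solutions unless NP has quasi-polynomial algorithms. Dinur, Kindler, Raz and Safra (9) proved that the closest vector problem is NP-hard within $n^{c/\log\log n}$. For recent work on the factors attainable in polynomial time for sparse vectors, codes and lattices, see Bhattiprolu et al. (6) and the preprint (18).

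Our subject is the running time. A reduction that enlarges its input by an unspecified polynomial yields a time bound $2^{n^\delta}$ only for an unspecified $\delta>0$. The exact exponent requires a gap that is nearly as large as possible, together with good solutions whose support is nearly linear in the size of the source instance. Chalermsook, Laekhanukit and Nanongkai (7) found the corresponding tradeoff for independent sets. I know of no earlier result of this kind for C.

The proof uses several existing ideas. Signed tables and their recursive testing come from (9). We replace the point evaluations used there by the multiplicity code expanders of Kalev and Ta-Shma (15), and we use the norm preservation property of Berinde et al. (5). The algebraic encoding follows Polishchuk and Spielman (17) and Ben-Sasson and Sudan (3, 4). One step is a round of the sum-check method of Lund et al. (16). Matching local lists to obtain a global list is related to work of Dinur and Meshulam (10) and of Gotlib and Kaufman (12). The central new step is Lemma 4. It joins signed tables whose supports may be far larger than the number of tables, tolerates missing tables, and loses only an absolute constant in the error.

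We use the exponential time hypothesis (ETH) through one consequence, due to Impagliazzo, Paturi and Zane (14): 3-colorability of graphs with $N$ edges cannot be decided in time $2^{o(N)}$. Algorithms are deterministic, and time bounds omit a factor polynomial in the input length.

## 2. A SEARCH PROCEDURE AND ITS OPTIMALITY

Let $\omega=n^{\alpha+p\beta}$, suppose $\omega\ge8$, and put $k=\lceil n(4/\omega)^{1/(1-p)}\rceil\le n$. For $1\le i\le k$ let

$$u_i=\sup\{u\ge0: f(u)\le iB/k\}\in[0,\infty].$$

The procedure needs numbers $\hat u_i$ with $u_i\le\hat u_i\le2u_i$. These are computable in polynomial time for each of the four costs above.

1. List the integer vectors $(i_1,\dots,i_n)$ with $0\le i_j\le k$ and $\sum i_j\le2k$.
2. For each of them, maximize $cx$ subject to $Ax\le b$, $x\ge0$ and
$$x_j\le\hat u_{i_j}\ \text{ if } i_j>0,\qquad \sum_{j:\,i_j=0}x_j\le k\hat u_1 .$$
3. Multiply the best point found by $n^{-\beta}$.

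**THEOREM 1.** *If $n^{\alpha+p\beta}\ge8$ and the numbers $\hat u_i$ are given, the procedure finds an $(\alpha,\beta)$-solution by solving $2^{O(\lceil n^{\gamma^*}\rceil\log n)}$ linear programs.*

Proof

There are at most $(n+1)^{2k}$ programs. Let $x$ be feasible for C. Put $i_j=\lceil kf(x_j)/B\rceil$ if $f(x_j)>B/k$, and $i_j=0$ otherwise. This vector is on the list, and $x_j\le u_{i_j}$ when $i_j>0$. The other coordinates are at most $u_1$. If $0<u_1<\infty$, concavity gives $x_j\le ku_1f(x_j)/B$ for them, so their sum is at most $ku_1$. That bound is trivial if $u_1$ is $0$ or $\infty$. Hence step 2 finds a value at least the optimum of C.

Now let $x$ be feasible for a program in step 2. The coordinates with $i_j>0$ contribute at most $2B$ to $g(x/2)$. The others contribute at most

$$nf(ku_1/n)\le(n/k)^{1-p}B\le\omega B/4 .$$

(If $u_1=\infty$, then $f\le B/k$ and $p=0$, and the same bound holds.) Thus $g(x)\le2g(x/2)\le\omega B$. Step 3 lowers the cost to at most $n^\alpha B$. It preserves $Ax\le b$ because $b\ge0$. ∎

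The main result says that this exponent cannot be lowered.

**THEOREM 2.** *Let $f$ have exponent $p$, and let $0\le\gamma_0<\gamma^*$. Under ETH, no algorithm finds $(\alpha,\beta)$-solutions of C in time $2^{n^{\gamma_0}}$. This holds even if $A$ has $O(n)$ rows and entries in $\{0,\pm1\}$.*

We derive it from a statement about linear equations. A *normed group* is an abelian group $G$ with a symmetric, subadditive function $|\cdot|\ge0$ that vanishes exactly at $0$, and with a chosen element $1$ of norm one. The examples needed are the real numbers, and a field or the integers with the discrete norm, under which every nonzero element has norm one.

**THEOREM 3.** *Fix a rational $0<\gamma<1$ and $\varepsilon>0$. From a graph with $N$ edges, $N$ sufficiently large, one can construct in polynomial time a system $A'x=b'$ with entries in $\{0,\pm1\}$. It has $n$ unknowns, where $N^{1/\gamma}\le n\le N^{1/\gamma+\varepsilon}$, and at most $n$ equations. Moreover:*

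*(i) If the graph is 3-colorable, there is a 0–1 solution with at most $n^{\gamma+\varepsilon}$ ones.*

*(ii) Otherwise every solution, over any normed group, has at least $n^{1-\varepsilon}$ coordinates with $|x_j|\ge n^{\gamma-1-\varepsilon}$.*

Theorem 3 is unconditional and is proved in Sections 3–6.

Proof of Theorem 2

Choose rational $\gamma$ and $\varepsilon>0$ with

$$\gamma_0<\gamma<\gamma^*,\qquad \gamma_0(1/\gamma+\varepsilon)<1,\qquad 5\varepsilon<(1-\gamma)(1-p)-\alpha-p\beta .$$

Apply Theorem 3, and put

$$R=\lceil n^{1-\gamma+\beta+2\varepsilon}\rceil,\qquad B=\lceil n^{\gamma+p(1-\gamma+\beta)+4\varepsilon}\rceil .$$

Consider maximizing $\lambda$ subject to $A'x=\lambda b'$, $(x,\lambda)\in[0,R]^{n+1}$ and $f(\lambda)+\sum f(x_j)\le B$. This is a problem of form C. Let $n$ be large.

If the graph is colorable, $\lambda=R$ is attainable at cost at most $(n^{\gamma+\varepsilon}+1)f(R)\le B$. Every $(\alpha,\beta)$-solution then has $\lambda\ge(n+1)^{-\beta}R\ge n^{1-\gamma+\varepsilon}$.

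If the graph is not colorable and $\lambda\ge n^{1-\gamma+\varepsilon}$, apply (ii) to $x/\lambda$. At least $n^{1-\varepsilon}$ coordinates of $x$ are at least $1$. The cost is then at least $f(1)n^{1-\varepsilon}>(n+1)^\alpha B$.

The value of an $(\alpha,\beta)$-solution therefore decides colorability. The supposed algorithm would do this in time $2^{o(N)}$. ∎

**COROLLARY.** *Assume ETH and fix $0<\alpha<1$.*

*(a) Over the rationals or any fixed finite field, consider finding a solution of linear equations in $n$ unknowns whose support is within a factor $n^\alpha$ of the smallest. This can be done in time $2^{O(n^{1-\alpha}\log n)}$, but not in time $2^{n^{\gamma_0}}$ for any $\gamma_0<1-\alpha$.*

*(b) If $\alpha<1/2$, the Euclidean closest vector problem in rank $n$ cannot be approximated within $n^\alpha$ in time $2^{n^{\gamma_0}}$ for any $\gamma_0<1-2\alpha$.*

Proof

For the upper bound, try all supports of size at most $n^{1-\alpha}$ in order of size. If none works, return any solution.

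For the lower bound in (a), use Theorem 3 with the discrete norm, $\gamma_0<\gamma<1-\alpha$, and small $\varepsilon$. The supports in its two cases differ by a factor $n^{1-\gamma-2\varepsilon}>n^\alpha$.

For (b), take $\gamma_0<\gamma<1-2\alpha$. The lattice is $\{x\in\mathbb Z^n:A'x=0\}$, of rank at most $n$, and the target is any integer solution of $A'x=b'$. The distances in the two cases differ by a factor $n^{(1-\gamma)/2-\varepsilon}>n^\alpha$.

In both parts, an unsolvable system is recognized in polynomial time and shows that the graph is not colorable. ∎

Over a finite field, (a) is the nearest codeword problem. The exponent $1-2\alpha$ in (b) also appears in the running time of the coAM protocol for that problem; see Aggarwal et al. (1).

## 3. SPARSE TABLES AND THEIR IMAGES

Fix a normed group $G$. No constant below depends on it. A *table* on a finite set $Z$ is a function $\mu:Z\to G$. It is *$k$-sparse* if it has at most $k$ nonzero entries. The *weight* of $Y\subseteq Z$ is $\mu\langle Y\rangle=\sum_{z\in Y}|\mu(z)|$, and $\|\mu\|=\mu\langle Z\rangle$. Distances between tables are measured in this norm.

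The *image* $\pi\mu$ under a map $\pi$ is obtained by summing $\mu$ over each fiber. Taking images increases neither the norm nor the size of the support. The triangle inequality in each fiber gives

$$(\pi\mu)\langle Y\rangle\ \le\ \mu\langle\pi^{-1}Y\rangle\ \le\ (\pi\mu)\langle Y\rangle+\|\mu\|-\|\pi\mu\| .\tag{W}$$

A family of maps $(\pi_s)_{s\in S}$ on $Z$ is *$(K,\delta)$-separating* if

$$\mathbb E_s|\pi_s(X)|\ge(1-\delta)|X|\qquad\text{whenever } |X|\le K .$$

All averages are uniform. Given $\mu$, order $Z$ by decreasing $|\mu(z)|$, breaking ties in a fixed way. The first point of a fiber is called its *leader*.

**LEMMA 1.** *Let $(\pi_s)$ be $(K,\delta)$-separating with $\delta\le1/8$, and let $\mu$ be $K$-sparse.*

*(a) The expected weight of the nonleaders is at most $\delta\|\mu\|$.*

*(b) $\mathbb E_s\|\pi_s\mu\|\ge(1-2\delta)\|\mu\|$.*

*(c) If $\pi_s\mu$ is within $e$ of a $k$-sparse table for at least half of the $s$, then $\mu$ is within $2e$ of a $2k$-sparse table.*

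Proof

The set $X_\theta=\{z:|\mu(z)|>\theta\}$ contains exactly $|X_\theta|-|\pi_s(X_\theta)|$ nonleaders. Integration over $\theta>0$ gives (a). Part (b) follows because $\|\mu\|-\|\pi_s\mu\|$ is at most twice the weight of the nonleaders. Neither part uses the bound on $\delta$.

For (c), assume $\mu$ has more than $2k$ nonzero entries. Let $\theta$ be the $2k$-th largest norm of an entry, and let $\tau$ be the weight outside the $2k$ largest entries. The family restricted to the given values of $s$ is $(K,1/4)$-separating. The proof of (b) applies also to the subadditive function $\min(|\cdot|,\theta)$, and gives $k\theta+e\ge\frac12(2k\theta+\tau)$. Hence $\tau\le2e$. ∎

Let $\mathbb F$ be the field of prime order $q$. All vector spaces below are finite dimensional over $\mathbb F$. The next lemma is a form of the theorem of Kalev and Ta-Shma (15), proved by their method.

**LEMMA 2.** *Let $h,\rho,D$ be positive integers with $h^\rho>2K$. Let $S\subseteq\mathbb F$ have at least $2\rho hD/\delta$ elements, where $0<\delta\le1$. On the polynomials in $T$ of degree less than $D$, with coefficients in any vector space, the maps $u\mapsto u\bmod(T-s)^\rho$, $s\in S$, are $(K,\delta)$-separating.*

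Proof

Identify the coefficient space with an extension field of $\mathbb F$. Note that $h,D<q$. Let $X$ be a nonempty set of at most $K$ polynomials.

Consider polynomials $Q(T,Y_0,\dots,Y_{\rho-1})$ of degree less than $\rho hD$ in $T$ and less than $h$ in each $Y_i$. The polynomial $Q[u]=Q(T,u,u',\dots,u^{(\rho-1)})$ has degree less than $2\rho hD$. Since $\rho hD\cdot h^\rho>2\rho hD\cdot K$, some nonzero $Q$ has $Q[u]=0$ for all $u\in X$. Take one of least total degree.

This $Q$ involves some $Y_i$. Let $i$ be the largest such index, and put $Q_i=\partial Q/\partial Y_i\ne0$. By minimality, $Q_i[u]\ne0$ for some $u\in X$. Thus $Q_i[u](s)\ne0$ for all but a fraction $\delta$ of the $s$.

For such an $s$, suppose $u+w\in X$, where $w\ne0$ vanishes at $s$ to order $e\ge\rho$. Since $e<q$, the derivative $w^{(j)}$ has order exactly $e-j$ for $j\le i$. Expand $Q[u+w]-Q[u]$ in these derivatives. The term $Q_i[u]w^{(i)}$ has order $e-i\ge1$, and every other term has higher order. This is impossible, because the difference is zero.

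So, with probability at least $1-\delta$, no other member of $X$ has the remainder of $u$. Remove $u$ and use induction on $|X|$. ∎

## 4. LOCAL TABLES AND GLOBAL TABLES

If $\mu$ is a table on a quotient $V/U$, write $\mu/W$ for its image on $V/(U+W)$.

A *$(K,\delta)$-frame* on $V$ consists of $J\ge3$ families of subspaces $W_j(s)$, where $1\le j\le J$ and $s\in S$, with the following two properties.

**(F1)** If $U$ is a sum of at most two subspaces from families other than the $j$-th, then the maps $V/U\to V/(U+W_j(s))$ are $(K,\delta)$-separating. The case $U=0$ is included.

**(F2)** Let $b_t$ be a coset of $W_2(t)$ and $c_u$ a coset of $W_3(u)$, for each $t,u\in S$. If a fraction $\xi$ of the pairs $(b_t,c_u)$ are disjoint, then some $z\in V$ lies in all but a fraction $64\xi+2\delta$ of the $c_u$.

We need one case of the bivariate testing theorem of Polishchuk and Spielman (17):

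> Let $S$ be a finite subset of a field, with $|S|\ge4D$. For $t,u\in S$ let $R_t$ and $C_u$ be univariate polynomials of degree less than $D$. Suppose $R_t(u)\ne C_u(t)$ for less than $1/64$ of the pairs. Then some bivariate $z$, of degree less than $D$ in each variable, has $z(t,u)\ne R_t(u)$ for less than $1/32$ of the pairs.

**LEMMA 3.** *Let $\delta\le1/8$. Each of the following is a $(K,\delta)$-frame.*

*(a) $V$ is the space of polynomials in $T_1,\dots,T_J$ of degree less than $D$ in each variable, with coefficients in a vector space. $W_j(s)$ consists of those divisible by $(T_j-s)^\rho$. The parameters satisfy Lemma 2.*

*(b) $V$ is the space of polynomials in $\mathbb F[T]$ of degree less than $L$, and $S=\mathbb F$. For $j=1,2,3$, the subspace $W_j(s)=W(s)$ consists of those divisible by $(T-s)^{L-\kappa}$. Here $\kappa\le L/2$, and the maps $V\to V/W(s)$ are assumed $(Kq^{2\kappa+1},\delta)$-separating.*

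*In case (b), the conclusion of (F1) holds for every $U$ of dimension at most $2\kappa$.*

Proof

(a) The quotient $V/U$ in (F1) is a space of polynomials in $T_j$ with vector coefficients, so Lemma 2 applies.

For (F2) we may assume $\xi<1/64$. Regard elements of $V$ as polynomials in $T_2,T_3$, identifying the space of coefficients with an extension field. The members of $b_t$ have a common restriction $R_t$ to $T_2=t$. The members of $c_u$ have a common restriction $C_u$ to $T_3=u$. If the cosets meet, then $R_t(u)=C_u(t)$.

Take $z$ from the theorem just quoted. Distinct polynomials of degree less than $D$ differ on at least half of $S$, so $R_t=z(t,\cdot)$ for all but $1/16$ of the $t$.

Suppose $c_u$ meets at least half of the $b_t$. Then it meets at least $D$ cosets $b_t$ with $R_t=z(t,\cdot)$. For $y\in c_u$, the remainder of $y-z$ modulo $(T_3-u)^\rho$ vanishes at these $D$ values of $T_2$. It is therefore zero, and $z\in c_u$. The remaining $u$ form a fraction at most $2\xi$.

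(b) Note that $\dim W(s)=\kappa$. Let $\dim U\le2\kappa$, and let $X\subseteq V/U$ have at most $K$ elements. Its preimage in $V$ has $|X||U|$ elements. The image of that preimage in $V/W(s)$ is at most $|U|$ times as large as the image of $X$ in $V/(U+W(s))$. This proves (F1) and the last assertion.

For (F2), choose $t\ne t'$ so that all but a fraction $2\xi$ of the $c_u$ meet both $b_t$ and $b_{t'}$. The span $U$ of $b_t-b_{t'}$ has dimension at most $2\kappa+1$. Separation, applied to the set $U$, gives $U\cap W(u)=0$ for all but a fraction $2\delta$ of the $u$. For such a $u$, a coset $c_u$ that meets both $b_t$ and $b_{t'}$ must meet them in the same point. Finally, $b_t\cap b_{t'}$ has at most one point, because $W(t)\cap W(t')=0$. Take that point for $z$, or any point if the intersection is empty. ∎

Call $\|\mu/W'-\mu'/W\|$ the *discrepancy* of a table $\mu$ on $V/W$ and a table $\mu'$ on $V/W'$.

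**LEMMA 4.** *There are absolute constants $0<\delta_0\le1/8$ and $C_0$ with the following property. Take a $(K,\delta)$-frame with $\delta\le\delta_0$, and let $6k\le K$ and $\eta>0$. Suppose that a nonempty set of pairs $(j,s)$, called present, carry $k$-sparse tables $\mu_{js}$ on $V/W_j(s)$.*

*Assume that for every present $(i,s)$ and every $j\ne i$, all but a fraction $2\delta$ of the pairs $(j,t)$ are present and have discrepancy at most $\eta$ with $\mu_{is}$. Then some $2k$-sparse table $\nu$ on $V$ satisfies*

$$\|\mu_{js}-\nu/W_j(s)\|\le C_0\eta\qquad\text{for every present }(j,s).$$

Proof

Implied constants in this proof are absolute. We first prove a weaker statement.

*Claim.* Suppose instead that the tables are $3k$-sparse and have norm at most $R$. Put $e=\eta+\delta R$. Then some $3k$-sparse $\nu$ has error $O(e)$ at every present pair.

The hypothesis implies that at most a fraction $2\delta$ of each family is absent. Give the absent pairs the zero table. The average discrepancy between any two families is then $O(e)$. So is the average discrepancy between a present table and any other family.

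Choose $s,t,u\in S$ independently. For a coset $a$ of $W_1(s)$, let $b_{st}(a)$ be the leader, under $\mu_{2t}$, among the cosets of $W_2(t)$ contained in $a+W_2(t)$. Define $c_{su}(a)$ from $\mu_{3u}$ in the same way. We show that

$$\mathbb E_{s,t,u}\ \mu_{1s}\big\langle\{a: b_{st}(a)\cap c_{su}(a)=\emptyset\}\big\rangle=O(e).\tag{M}$$

Give each coset of $W_2(t)+W_3(u)$ the total weight, under $\mu_{2t}$ and $\mu_{3u}$, of the cosets that it contains. This defines a real table that is $6k$-sparse, has norm at most $2R$, and does not depend on $s$. Call a coset *minor* if it is a nonleader of this table for reduction modulo $W_1(s)$. By Lemma 1(a), the minor cosets have expected weight at most $2\delta R$.

If $b_{st}(a)$ and $c_{su}(a)$ are disjoint, they lie in different cosets of $W_2(t)+W_3(u)$. Both of these lie in $a+W_2(t)+W_3(u)$, so one of them is minor.

The event that $b_{st}(a)$ lies in a minor coset depends only on $a+W_2(t)$. It therefore defines a set $Y$ of cosets of $W_1(s)+W_2(t)$. By (W), its weight under $\mu_{1s}$ is at most the sum of

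- the loss $\|\mu_{1s}\|-\|\mu_{1s}/W_2(t)\|$,
- the discrepancy of $\mu_{1s}$ and $\mu_{2t}$, and
- the weight under $\mu_{2t}$ of the cosets lying over $Y$.

The first term has expectation at most $2\delta R$ by Lemma 1(b), and the second has expectation $O(e)$. Each coset counted in the third term is a nonleader or lies in a minor coset, so that term has expectation at most $3\delta R$. The same argument applies to $c_{su}(a)$. This proves (M).

For each $s$ and $a$, apply (F2) to the cosets $b_{st}(a)$ and $c_{su}(a)$, obtaining a point $z_s(a)$. By (M), the expected weight of the $a$ with $z_s(a)\notin c_{su}(a)$ is $O(e)$. Let $\nu_s$ be the image of $\mu_{1s}$ under $z_s$. Then

$$\mathbb E_{s,u}\|\nu_s/W_3(u)-c_{su}\mu_{1s}\|=O(e).$$

The table $c_{su}\mu_{1s}$ is the image of $\mu_{1s}/W_3(u)$ under the map that selects leaders. Replacing $\mu_{1s}/W_3(u)$ by $\mu_{3u}/W_1(s)$ changes this image by at most their discrepancy. The result differs from $\mu_{3u}$ by at most twice the weight of the nonleaders. Hence, for some $s$, the table $\nu=\nu_s$ satisfies

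$$\mathbb E_u\|\nu/W_3(u)-\mu_{3u}\|=O(e).$$

It is $3k$-sparse and has norm at most $R$.

Let $(i,s)$ be any present pair with $i\ne3$. The table $\mu_{is}-\nu/W_i(s)$ is $6k$-sparse, and its image modulo $W_3(u)$ has expected norm $O(e)$. By Lemma 1(b), its own norm is $O(e)$. The average error in family 1 is now $O(e)$, since its absent pairs contribute at most $2\delta R$. The same argument, with family 1 in place of family 3, treats each present $(3,u)$. The claim follows.

It remains to remove the term $\delta R$. Let $\nu_0$ be a $2k$-sparse table whose largest error at a present pair is $R$. The residuals $\mu_{js}-\nu_0/W_j(s)$ are $3k$-sparse, have norm at most $R$, and have the same discrepancies as the original tables. The claim gives $\nu_1$ such that the $5k$-sparse table $\nu_0+\nu_1$ has error $O(\eta+\delta R)$.

The original tables are $k$-sparse. By Lemma 1(c), $\nu_0+\nu_1$ is therefore within $O(\eta+\delta R)$ of a $2k$-sparse table. That table has error at most $C_1(\eta+\delta R)$, for an absolute constant $C_1$. Take $\delta_0\le1/(2C_1)$ and repeat this improvement, starting from $\nu_0=0$. After finitely many rounds the error is at most $3C_1\eta$. ∎

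## 5. A SYSTEM OF NEARLY LINEAR SIZE

We now fix the parameters for Theorem 3. Put $\zeta=(1-\gamma)/\gamma$. Choose an integer $r$, larger than a suitable absolute constant, such that

$$(a+7)\zeta/r<\varepsilon/2,\qquad\text{where } a=\lceil90\ln(2r)\rceil .$$

Choose an integer $\ell\ge\max(3,50r^2/\zeta)$, and put $\delta=\min(\delta_0,1/(48\ell^2))$. Take a prime $q$ between $N^{\zeta/r}$ and $4N^{\zeta/r}$, and set

$$K=q^r,\qquad L_0=\lfloor q^{1/(20r)}\rfloor .$$

From here on $N$ is large, and implied constants may depend on $\gamma$ and $\varepsilon$.

A *system of width $L$* consists of nodes and links, and its *size* is their total number.

- A node $v$ has a space $V_v$ of dimension at most $L$ and a set $Z_v\subseteq V_v$ of allowed labels. The node is either *free*, with $Z_v=V_v$, or *terminal*, with $\dim V_v\le r+5$.
- A link joins distinct nodes $v,v'$ and specifies linear maps $P:V_v\to\mathbb F^L$ and $P':V_{v'}\to\mathbb F^L$. Smaller target spaces are embedded in $\mathbb F^L$.

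A *labeling* chooses $z_v\in Z_v$ so that $Pz_v=P'z_{v'}$ on every link. For tables $\mu_v$ supported on the sets $Z_v$, the discrepancy of a link is $\|P\mu_v-P'\mu_{v'}\|$.

Call the system *$(k,\Gamma)$-sound* if the following holds for every $\eta>0$. Delete at most $N/q$ nodes, with their links. Give the other nodes $k$-sparse tables whose discrepancies are all at most $\eta$. Then some remaining node has $|\sum_z\mu_v(z)|\le\Gamma\eta$.

**LEMMA 5.** *From a graph with $N$ edges one can construct in polynomial time a system of width $L_0$ and size at most $Nq^3$. If the graph is 3-colorable, the system has a labeling. Otherwise it is $(k,O(1))$-sound whenever $6\cdot2^\ell k\le K$.*

Proof

*Encoding the graph.* Let $d$ be the least even integer with $d^\ell\ge2N$, and let $H=\{0,\dots,d-1\}\subseteq\mathbb F$. Then $d^2=O(q^{1/(25r)})$. Add isolated edges until there are $d^\ell$ half-edges, and identify the half-edges with $H^\ell$. Let $\sigma$ permute the half-edges at each vertex cyclically. Let $\tau$ exchange the two halves of each edge. A proper coloring by $0,1,-1$ is exactly a function $u:H^\ell\to\mathbb F$ such that

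$$u\circ\sigma=u,\qquad u^3-u=0,\qquad u^2+uv+v^2-1=0,\quad\text{where } v=u\circ\tau .$$

Any permutation of $H^\ell$ is a product of $2\ell-1$ permutations, each changing only one specified coordinate. This is the classical routing argument of Beneš. Join the last $\ell-1$ coordinates of each point to those of its image. The resulting bipartite multigraph is $d$-regular, so its edges can be properly colored by $H$ in polynomial time. Change each point's first coordinate to its color, route within each layer by induction, and then correct the first coordinate.

Factor $\sigma$ and $\tau$ in this way, and introduce an unknown function for each partial composition with $u$. The last one for $\sigma$ is $u$ itself, and the last one for $\tau$ is $v$. If a factor $\pi$ changes only coordinate $j$, the condition $u_i=u_{i-1}\circ\pi$ reads

$$u_i(x)-\sum_{y\in H}\Pi_y(x)\,u_{i-1}(x_1,\dots,x_{j-1},y,x_{j+1},\dots,x_\ell)=0 .$$

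Here $\Pi_y$ has degree less than $d$ in each variable and interpolates the indicator of $\pi(x)_j=y$.

We have $4\ell$ conditions in all. Represent the unknown functions by their interpolating polynomials. Each condition says that a polynomial $\Theta$, of degree less than $3d$ in each variable, vanishes on $H^\ell$. By successive division this is equivalent to an identity

$$\Theta-\sum_{j=1}^\ell w_j\prod_{y\in H}(T_j-y)=0,$$

with new unknown polynomials $w_j$ of degree less than $D=3d$ in each variable.

Let $V$ be the space of tuples of all the unknown polynomials, allowing each to have degree less than $D$ in each variable. The graph is colorable exactly when some $z\in V$ satisfies all $4\ell$ identities.

Each identity has the form $\Psi(\Lambda_1,\Lambda_2,\Lambda_3)=0$, where $\Psi$ is a polynomial of degree at most three and the $\Lambda_i$ are polynomials depending linearly on $z$. The values $\Lambda_i(x)$ depend only on the restriction of $z$ to the line through $x$ in one fixed coordinate direction. The left side has total degree less than $12d\ell$.

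*The system.* Use the subspaces $W_j(s)$ of Lemma 3(a), with

$$\rho=r\ell,\qquad h=\lceil(3K)^{1/\rho}\rceil,\qquad |S|=\lceil2\rho hD/\delta\rceil=O(dq^{1/\ell}).$$

Thus $|S|\le q$ and $|S|^\ell=O(Nq)$.

A *flat* $\Phi$ is obtained by fixing some coordinates $j$ at values $s_j\in S$. Its *facets* are obtained by fixing one more. Its space is $V_\Phi=V/\sum_jW_j(s_j)$, the sum running over the fixed coordinates. This is a space of polynomials in the unfixed variables, with vector coefficients. If $\dim\Phi\ge3$, it carries the frame of Lemma 3(a), and the quotients in that frame are the spaces of the facets of $\Phi$.

Make a free node for each *plane*, meaning a flat of dimension two. Its space has dimension $O(d^2)\le L_0$. Link any two planes that meet in a line, using the quotient maps to the space of that line.

For each identity $\iota$, fix two coordinate directions, one of them its own. For $x\in S^\ell$, let $\Phi(\iota,x)$ be the plane through $x$ in these directions. A label $\bar z$ of this plane determines $\Lambda_1(x),\Lambda_2(x),\Lambda_3(x)$. By choosing a basis, regard $\bar z$ also as a univariate polynomial of degree less than $L_0$.

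For each $\iota$, $x$ and $y\in\mathbb F$, make a terminal node with space $\mathbb F^3\times\mathbb F^{r+2}$. Its allowed labels are those whose first three coordinates satisfy $\Psi=0$. Link it to $\Phi(\iota,x)$, using the identity map at the terminal node and the map

$$\bar z\mapsto\big(\Lambda_1(x),\Lambda_2(x),\Lambda_3(x),\ \bar z\bmod(T-y)^{r+2}\big)$$

at the plane. As $y$ varies, the remainders are $(K,\delta)$-separating. This follows from Lemma 2 with $\lceil q^{1-1/(r+2)}\rceil$ in place of $h$.

The size is $O(Nq^2)$. A coloring gives some $z\in V$ satisfying the identities, and hence a labeling.

*Soundness.* Suppose the graph is not colorable, and take deletions and tables as in the definition. Call a plane *bad* if it, or one of its terminal nodes, was deleted. Call a larger flat bad if more than $\delta|S|$ of its facets are bad. All other flats of dimension at least two are *good*.

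If the whole space were bad, there would be more than $(\delta|S|)^{\ell-2}$ descending chains of bad flats ending in planes. Each plane ends at most $\ell!$ chains. There would then be more than $d^{\ell-2}/\ell!\ge N/q$ bad planes, which is impossible. So the whole space is good.

By induction on dimension, we give each good flat of dimension $j\ge3$ a $2^{j-2}k$-sparse table whose image on every good facet is within $O(\eta)$ of that facet's table. To do so, apply Lemma 4 with the good facets present. For $j=3$ its hypothesis follows from the links.

For $j>3$, fix a good facet $\Phi_1$ and another direction. For all but a fraction $2\delta$ of the facets $\Phi_2$ in that direction, both $\Phi_2$ and $\Phi_1\cap\Phi_2$ are good. The tables of $\Phi_1$ and $\Phi_2$ then have images within $O(\eta)$ of the table of $\Phi_1\cap\Phi_2$. Their discrepancy is therefore $O(\eta)$, as required.

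Let $\nu$ be the resulting table on $V$. Every point of $V$ violates an identity, so some identity $\iota$ is violated by points of total weight at least $\|\nu\|/(4\ell)$. Choose $x\in S^\ell$ at random. Since $12d\ell\le|S|/2$, the Schwartz–Zippel bound shows that the points violating $\iota$ *at $x$* have expected weight at least $\|\nu\|/(8\ell)$.

Descend from the whole space to $\Phi=\Phi(\iota,x)$ by fixing one coordinate at a time, and let $\nu_\Phi$ be the image of $\nu$. With probability at least $1-\ell\delta$, every flat on the way is good, and then $\|\nu_\Phi-\mu_\Phi\|=O(\eta)$. Lemma 1(b), used at each step, also gives

$$\mathbb E(\|\nu\|-\|\nu_\Phi\|)\le2\ell\delta\|\nu\| .$$

For good $\Phi$, let $\mu'$ be the restriction of $\mu_\Phi$ to the labels that violate $\iota$ at $x$. At each terminal node $(\iota,x,y)$, the image of $\mu'$ is exactly the part of the image of $\mu_\Phi$ outside the allowed set. It therefore has norm at most $\eta$. Lemma 1(b) gives $\|\mu'\|\le2\eta$.

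Combining these estimates with (W), we obtain

$$\frac{\|\nu\|}{8\ell}\le3\ell\delta\|\nu\|+O(\eta).$$

As $3\ell\delta\le1/(16\ell)$, it follows that $\|\nu\|=O(\eta)$. Any plane reached through good flats then has $\|\mu_\Phi\|=O(\eta)$. This proves soundness. ∎

## 6. REDUCING THE WIDTH

The nodes in Lemma 5 have too many labels to be written out. We now shrink their spaces, at a small cost in size.

A *scheme from $L$ to $L'$*, where $L'\ge r+5$, is a $(K,\delta)$-frame with three families on a space $V$ of dimension at least $L$, together with an integer $\rho\le L'$, such that:

**(R1)** Each $W_j(s)$ has codimension at most $L'$.

**(R2)** There is a $(K,\delta)$-separating family of linear maps $H_s:\mathbb F^L\to\mathbb F^\rho$, $s\in S$.

**(R3)** For each linear map $M:V\to\mathbb F^\rho$, there is a subspace $U_M\subseteq\ker M$, of codimension at most $L'$ in $V$, such that the maps $V/U_M\to V/(U_M+W_3(s))$ are $(K,\delta)$-separating.

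**LEMMA 6.** *A scheme converts a system of width $L$ into one of width $L'$, multiplying its size by at most $6|S|^2$. If the old system has a labeling, so does the new one. If the old system is $(2k,\Gamma)$-sound, with $\Gamma\ge1$ and $6k\le K$, then the new one is $(k,C_2\Gamma)$-sound. The constant $C_2$ is absolute.*

Proof

First replace the space of every free node by $V$, composing its link maps with a linear surjection onto the old space. This preserves the existence of a labeling. It preserves soundness too, since the images of tables on the old spaces have the same sums and discrepancies.

Keep the terminal nodes. Replace each free node $v$ by free nodes $(v,j,s)$ with spaces $V/W_j(s)$. For $i<j$, link $(v,i,s)$ to $(v,j,t)$ through $V/(W_i(s)+W_j(t))$.

Next take an old link, with maps $P,P'$ at $v,v'$, and take $y\in S$. If $v$ is free, make a free auxiliary node with space $V/U$, where $U=U_{H_yP}$. Link it to every $(v,3,s)$ through $V/(U+W_3(s))$. If $v$ is terminal, let it serve as its own auxiliary node. Do the same at $v'$. Join the two auxiliary nodes by the maps induced by $H_yP$ and $H_yP'$.

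An old node produces at most $3|S|+3|S|^2$ nodes and links, and an old link at most $3|S|+2|S|^2$. A labeling passes to the quotients.

Each new node belongs to one old node. Given deletions in the new system, delete the corresponding old nodes. Suppose the remaining new nodes have $k$-sparse tables with discrepancies at most $\eta$. For each surviving free node $v$, Lemma 4 gives a $2k$-sparse table $\nu_v$ whose images are within $C_0\eta$ of the tables at all $(v,j,s)$. At a terminal node, let $\nu_v$ be the given table.

Let $\mu$ be the table of an auxiliary node $V/U$ of a surviving free node $v$. The $3k$-sparse table $\mu-\nu_v/U$ has norm at most $(C_0+1)\eta$ modulo each $W_3(s)$. By (R3) and Lemma 1(b), its norm is at most $2(C_0+1)\eta$. Consequently, on a surviving old link,

$$\|H_y(P\nu_v-P'\nu_{v'})\|\le(4C_0+5)\eta\qquad\text{for every } y .$$

The table in parentheses is $4k$-sparse. By (R2) and Lemma 1(b), the old link has discrepancy at most $(8C_0+10)\eta$.

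Soundness of the old system now gives a surviving $v$ with $|\sum\nu_v|\le(8C_0+10)\Gamma\eta$. One of its new nodes has a sum within $C_0\eta$ of $\sum\nu_v$. ∎

**LEMMA 7.** *The width can be reduced from $L_0$ to $r+5$ in polynomial time by $I=O(\log\log q)$ schemes. Together they multiply the size by at most $q^{a-3}$.*

Proof

*Large widths.* Suppose $(2r)^6<L\le L_0$. Put

$$\rho=\lceil L^{1/6}\rceil,\quad D=\rho^2,\quad L'=\rho^5,\quad h=\lceil(3K)^{1/\rho}\rceil,\quad |S|=\lceil2\rho^7h/\delta\rceil .$$

Since $\rho>2r$, we have $|S|=O(\rho^7q^{r/\rho})\le q$. Use Lemma 3(a) with three variables and scalar coefficients. Then $\dim V=\rho^6\ge L$ and (R1) holds. Lemma 2 supplies (R2).

For (R3), evaluation on $\{0,\dots,D-1\}^3$ gives coordinates on $V$. Each of the $\rho$ components of $M$ thus has the form $\sum_{i,j,t}\lambda_{ijt}z(i,j,t)$. Let $\lambda_{ij}(T)$, of degree less than $D$, interpolate $t\mapsto\lambda_{ijt}$. Form the polynomial

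$$\sum_{i,j}\lambda_{ij}(T)\,z(i,j,T).$$

Its values at $0,\dots,D-1$ sum to the given component of $Mz$.

These $\rho$ polynomials define a linear map from $V$ to vector polynomials of degree less than $2D$. Let $U_M$ be its kernel. Then $U_M\subseteq\ker M$, and its codimension is at most $2D\rho\le L'$. The map sends $W_3(s)$ to multiples of $(T-s)^\rho$. So two points of $V/U_M$ that agree modulo $W_3(s)$ give polynomials with equal remainders, and Lemma 2 proves (R3).

Repeat this step until the width is at most $(2r)^6$. Because $r$ is large, the successive values of $\rho$ satisfy

$$\rho_{i+1}=\lceil\rho_i^{5/6}\rceil\le\rho_i^{6/7}\le\rho_i/2 .$$

There are $O(\log\log q)$ steps, with $\prod\rho_i\le\rho_1^7$ and $\sum1/\rho_i\le1/r$. The size is multiplied by at most $(\log q)^{O(1)}\rho_1^{98}q^2\le q^3$.

*Bounded widths.* Suppose $r+6\le L\le(2r)^6$. Put

$$\kappa=\lfloor(L-r-3)/3\rfloor,\qquad \rho=L'=L-\kappa,\qquad S=\mathbb F .$$

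By Lemma 2 with $h=\lceil q^{1-1/\rho}\rceil$, remainders modulo $(T-s)^\rho$ are $(q^{\rho-2},\delta)$-separating on polynomials of degree less than $L$. Since $\rho-2\ge r+2\kappa+1$, Lemma 3(b) gives a frame, and (R1) and (R2) hold. For (R3), take any subspace of $\ker M$ of dimension $\kappa$.

Each such step multiplies $L-r-3$ by at most $4/5$, and the size by at most $6q^2\le q^3$. The width reaches $r+5$ within $27\ln(2r)$ steps. Finally, $3+81\ln(2r)\le a-3$. All the maps are computed by linear algebra on spaces of polynomially bounded dimension. ∎

Proof of Theorem 3

Put $k=q^{r-1}$. Since $2^I=(\log q)^{O(1)}$, Lemma 5 applies with sparsity $2^Ik$. Lemmas 6 and 7 then give a system of width $r+5$ and size at most $Nq^a$. It has a labeling if the graph is colorable. Otherwise it is $(k,\Gamma)$-sound with $\Gamma=O(C_2^I)\le q/4$.

Introduce one unknown $x_{v,z}$ for each node $v$ and each allowed label $z$. Write the equations

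$$\sum_zx_{v,z}=1,\qquad\qquad \sum_{z:\,Pz=y}x_{v,z}=\sum_{z:\,P'z=y}x_{v',z},$$

the first for each node, and the second for each link and each $y\in\mathbb F^{r+5}$. Add unused unknowns until there are $n=Nq^{r+5+a}$. There are at most $n$ equations, and their coefficients are $0,\pm1$. A labeling gives a 0–1 solution with at most $Nq^a$ ones.

Suppose the graph is not colorable, and let $x$ be a solution over a normed group. Call a node *wide* if its table has weight more than $1/q$ outside its $k$ largest entries.

Assume there are at most $N/q$ wide nodes. Delete them, and keep only the $k$ largest entries of every other table. The discrepancies are then at most $2/q$, and every sum has norm at least $1-1/q$. But soundness gives a sum of norm at most $2\Gamma/q\le1/2$, a contradiction.

So there are more than $N/q$ wide nodes. A node has at most $q^{r+5}$ labels, so the $k$ largest entries of a wide node all have norm at least $q^{-r-6}$. Thus $x$ has at least $Nq^{r-2}$ coordinates of norm at least $q^{-r-6}$.

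It remains to compare the parameters. We have $N^\zeta\le q^r=O(N^\zeta)$ and $1+\zeta=1/\gamma$. For large $N$, also $q^{a+7}\le N^{\varepsilon/2}$. Therefore

$$N^{1/\gamma}\le n\le N^{1/\gamma+\varepsilon},\qquad Nq^a\le n^{\gamma+\varepsilon},\qquad Nq^{r-2}\ge n^{1-\varepsilon},\qquad q^{-r-6}\ge n^{\gamma-1-\varepsilon}.$$

These are the required bounds. ∎

## 7. AN EXAMPLE

Take the six-tenths rule of cost engineering, $f(t)=t^{0.6}$. Then $\gamma^*=1-2.5\alpha-1.5\beta$. Table 1 lists several accuracies. The upper bounds come from Theorem 1. The lower bounds come from Theorem 2 and hold for every $\varepsilon>0$.

Table 1

| Budget exceeded by a factor | Fraction of optimum attained | Linear programs that suffice | Time excluded under ETH |
|---|---|---|---|
| $n^{0.1}$ | $1$ | $2^{O(n^{3/4}\log n)}$ | $2^{n^{3/4-\varepsilon}}$ |
| $n^{0.2}$ | $1$ | $2^{O(n^{1/2}\log n)}$ | $2^{n^{1/2-\varepsilon}}$ |
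| $1$ | $n^{-1/3}$ | $2^{O(n^{1/2}\log n)}$ | $2^{n^{1/2-\varepsilon}}$ |
| $n^{0.1}$ | $n^{-1/3}$ | $2^{O(n^{1/4}\log n)}$ | $2^{n^{1/4-\varepsilon}}$ |
| $n^{0.4}$ | $1$ | polynomially many | none |

In each row the procedure guesses the roughly $n^{\gamma^*}$ most expensive activities and treats the cost of the others as linear. In the first four rows, ETH implies that no method has a smaller worst-case exponent. The lower bounds use constraint matrices of mixed sign and make no assertion about special classes such as packing or network problems.
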